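# Exact Optimal Experimental Design with Size and Cost Constraints: Efficiency Loss, Limit Law and Lattice Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $D$- or $A$-optimal design on a fixed finite design space, with at most $N$ trials and with budgets proportional to $N$, at least one of which binds. We determine, for large $N$, how much efficiency the best exact design loses to the optimal approximate design. Under a regularity condition, the loss is at most of order $1/Q_N$ for every budget and at least of this order for most budgets, where $Q_N$ is an explicit Diophantine function of the costs. The condition holds for almost all costs and budgets. For one cost and rational regressors, it holds for all costs and all but finitely many budget levels. If the size and one cost bind, the costs and the budget have a joint density, and the approximate optimum has $s\ge3$ support points, then the loss has order $N^{-2+2/s}$ and, after an explicit rescaling, a limit law that depends only on $s$. In regular problems, a rounding based on lattice reduction attains the order $1/Q_N$, whereas any rounding that moves a bounded number of trials loses at least order $1/N$ for most budgets.

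## 1. Introduction

Consider an experiment on a finite design space $\mathcal X=\{1,\dots,n\}$, with regressors $f(1),\dots,f(n)$ that span $\mathbb R^m$. An exact design is a vector $\xi$ of non-negative integers, where $\xi_x$ is the number of trials at $x$. At most $N$ trials are available. There are also $q$ resources. A trial at $x$ uses $C_{jx}>0$ units of resource $j$, whose budget is $Nb_j>0$. Thus $\xi$ is feasible if $w=\xi/N$ satisfies

$$w\ge0,\qquad \sum_{x}w_x\le1,\qquad Cw\le b. \tag{1}$$

Let $M(w)=\sum_x w_xf(x)f(x)^\top$. Let $\phi(w)$ be either $\det^{1/m}M(w)$ ($D$-optimality) or $1/\operatorname{tr}M(w)^{-1}$ ($A$-optimality), with $\phi(w)=0$ if $M(w)$ is singular. An optimal approximate design $w^*$ maximizes $\phi$ over all real solutions of (1). We study the losses

$$\ell(\xi):=-\log\frac{\phi(\xi/N)}{\phi(w^*)},\qquad L_N(C,b):=\min\{\ell(\xi):\xi\text{ is feasible}\}.$$

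To first order, $\ell(\xi)$ is one minus the efficiency of $\xi$.

Harman and Benková [9] showed how to compute $w^*$ for $D$-optimality and $q=1$. They stressed that applications need an exact design, and they listed ways to obtain one from $w^*$: rounding down, an excursion heuristic [8], integer quadratic programming [10], and mixed integer cone programming [20] on a small set of points suggested by $w^*$. The goal of this paper is to determine what any such method can achieve.

Under the size constraint alone, the answer is classical: apportionment gives a loss $O(N^{-2})$, see [12, 19]. With a binding budget, the general guarantees known to us have order $1/N$. This is the order given by rounding down, and by the randomized exchange method of Lau and Zhou [15], whose bound has the advantage of being uniform over models. Filová and Harman [7] point out the lack of rounding procedures for general linear constraints.

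A budget changes the problem because unspent money causes a first-order loss, while a departure from the optimal proportions causes only a second-order loss. It can therefore pay to move many trials in order to spend the budget more completely. How well this works depends on the arithmetic of the costs. For a fixed model, large $N$, and the regular problems defined in Section 2, we prove the following.

- For arbitrary real costs, the loss has the order $1/Q_N$, with $Q_N$ given by (5). The upper bound holds for every budget and the lower bound for most budgets (Theorem 1).
- For algebraic or generic costs, $Q_N=N^{\kappa+o(1)}$ with an explicit rational $\kappa\in[1,2)$. If the size and one cost bind, then $\kappa=2\rho/(\rho+1)$, where $\rho$ is the rank over $\mathbb Q$ of the relevant cost differences (Theorem 2).
- For random costs and budgets with $\kappa>1$, the rescaled loss has a limit law that depends only on two dimensions (Theorem 3).
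- A rounding that stays at a bounded distance from $Nw^*$ loses at least order $1/N$ for most budgets (Theorem 4), while lattice rounding attains $1/Q_N$ (Theorem 5).

Our tools come from the geometry of numbers. For a single binding constraint, the balance between the two sources of loss is that of lattice-point-free caps of a large ball, which Bárány and Larman [5] studied by Diophantine approximation. Integrality gaps of linear knapsack problems were related to covering radii in [2]. Marklof [17] and Marklof and Strömbergsson [18] derived limit laws from the equidistribution of lattices, and we follow their general method.

Section 2 states the theoretical results and Section 3 describes the rounding algorithm. Section 4 treats special cost structures, and Section 5 contains further remarks. The proofs are in Section 6. First, we show the effect in a small example.

**Example 1.** Take $D$-optimality for quadratic regression on three points, so that $\phi(w)$ is proportional to $(w_1w_2w_3)^{1/3}$. Let the costs be $(1,2,1+\sqrt2)$. Both constraints bind when $b$ lies strictly between the harmonic and the arithmetic mean of the costs.

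For $N=1000$ and $b=1.7$ we have $Nw^*\approx(414.99,\,307.41,\,277.60)$. Rounding down loses $2.0\cdot10^{-3}$. The best feasible choice of floors and ceilings, $(415,308,277)$, loses $7.5\cdot10^{-5}$. The more distant design $(416,304,280)$ loses $4.0\cdot10^{-5}$.

Informally, moving up to $R$ trials produces about $R^2$ total costs in an interval of length about $R$. The unspent budget can then be reduced to about $1/R$, and the loss is about $1/(RN)+R^2/N^2$. This is smallest at $R\approx N^{1/3}$. Section 4 confirms that the order of the loss is $N^{-4/3}$. For the costs $(1,2,3)$ it is $1/N$.

## 2. Theoretical results for exact size-and-cost constrained designs

Let $A$ be the matrix with row $0$ equal to $\mathbf 1^\top$ and rows $1,\dots,q$ equal to those of $C$. Let $\beta=(1,b)$. A solution $w$ of (1) with non-singular $M(w)$ is optimal if and only if there is a vector $\lambda\ge0$ such that

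$$g:=A^\top\lambda-\nabla\log\phi(w)\ge0,\qquad g^\top w=0,\qquad\lambda^\top(\beta-Aw)=0. \tag{2}$$

Given such a pair $(w,\lambda)$, put

$$S=\{x:g_x=0\},\quad S_+=\{x:w_x>0\}\subseteq S,\quad J=\{j:\lambda_j>0\},\quad I=J\setminus\{0\}.$$

We call the constraints in $J$ *binding*. Let $\mathcal Z$ be the group of integer vectors supported on $S$, required to sum to zero if $0\in J$. Let

$$\mathcal F=\{z\in\operatorname{span}\mathcal Z:\ M(z)=0,\ C_Iz=0\},$$

where $C_I$ consists of the rows of $C$ indexed by $I$. These are the directions that change neither the information nor the binding costs.

Let $\mathcal C$ be a compact set of cost matrices, possibly a single matrix, and let $\mathcal B\subset(0,\infty)^q$ be a non-degenerate closed cube. We call the family $\mathcal C\times\mathcal B$ **regular** if it carries a continuous optimal pair $w(C,b),\lambda(C,b)$, with $w$ Lipschitz in $b$ uniformly in $C$, such that:

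- **(R1)** The sets $S,S_+,J$ are constant, $I\ne\emptyset$, and the constraints outside $J$ hold strictly.
- **(R2)** The rows of $A$ indexed by $J$, restricted to $S_+$, are linearly independent.
- **(R3)** The space $\mathcal F$ is constant and is spanned by integer vectors.

Condition (R3) allows non-unique optimal designs.

**Proposition 1.**

(i) *For any regressors, consider the pairs $(C,b)$ for which no design optimal under the size constraint alone satisfies $Cw\le b$. Almost every such pair has a regular neighbourhood $\mathcal C\times\mathcal B$, a product of cubes, on which $S=S_+$ and $\mathcal F=\{0\}$.*

(ii) *Let $q=1$, let the regressors be rational, and let $C$ be arbitrary. Let $b_{\max}$ be the least cost of a design optimal under the size constraint alone. All but finitely many $b\in(0,b_{\max})$ are interior to an interval $\mathcal B$ for which $\{C\}\times\mathcal B$ is regular.*

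From now on we fix a regular family and write $w=w(C,b)$. By (R3), the group $\mathcal Z$ has a basis $T_1,T_2,\dots$ in which the vectors $T_i$ with $i>d$ span $\mathcal F$, where $d=\operatorname{rank}\mathcal Z-\dim\mathcal F$. Put

$$T=(T_1,\dots,T_d),\qquad a=|I|,\qquad D=C_IT.$$

By (R2), the $a\times d$ matrix $D$ has rank $a$. Let $\mathcal D\subseteq\mathbb R^d$ be its row space. In the basic case, the size and one cost bind and $\mathcal F=\{0\}$. Then $a=1$, $d=|S|-1$, and $D$ can be taken to be the row of cost differences $C_x-C_{x_0}$ on $S$.

Let $o$ be the unit vector of a point of $S$ if $0\in J$, and let $o=0$ otherwise. Define $v=v(C,b)\in\mathbb R^d$ by $w\in o+Tv+\mathcal F$. Then $v$ is Lipschitz in $b$, and

$$Dv=b_I-C_Io. \tag{3}$$

Call an exact design $\xi$ *aligned* if it is supported on $S$ and, when $0\in J$, has exactly $N$ trials. Then $\xi\in No+Tk+\mathcal F$ for a unique $k\in\mathbb Z^d$. Its *displacement* $z:=k-Nv$ satisfies

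$$Nb_I-C_I\xi=-Dz,\qquad M(\xi-Nw)=M(Tz). \tag{4}$$

We write $|\cdot|$ for the Euclidean norm. The positive constants $c,K,N_0$ depend only on the model, the criterion, the family and the basis, unless stated otherwise, and they may change between occurrences. A *proportion of budgets* refers to normalized Lebesgue measure on $\mathcal B$.

**Lemma 1.** *A feasible design that is not aligned has $\ell(\xi)\ge c/N$. A feasible aligned design satisfies*

$$c\left(\frac{|Dz|}N+\frac{|z|^2}{N^2}\right)\le\ell(\xi)\le K\left(\frac{|Dz|}N+\frac{|z|^2}{N^2}\right),$$

*where the upper bound requires $|z|\le cN$.*

The quantity that governs the loss is

$$Q_N(C):=\min_{h\in\mathbb Z^d\setminus\{0\}}\left(N|h|+N^2\operatorname{dist}(h,\mathcal D)^2\right). \tag{5}$$

Clearly $N\le Q_N\le2N^2$. The value is small when some combination of the binding costs is close to a short integer vector.

**Theorem 1.** *In a regular family, the following hold for all $N\ge N_0$ and all $C\in\mathcal C$.*

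(i) *$L_N(C,b)\le K/Q_N(C)$ for every $b\in\mathcal B$.*

(ii) *For every $t>0$, the proportion of budgets with $L_N(C,b)\le t/Q_N(C)$ is at most $K\sqrt t$.*

Exceptional budgets in (ii) are unavoidable, since $L_N=0$ whenever $Nw$ is an integer vector.

To evaluate $Q_N$, call a subspace of $\mathbb R^d$ *rational* if integer vectors span it, and define

$$\theta:=\max_{U\ne\{0\}\text{ rational}}\frac{\dim(U\cap\mathcal D)}{\dim U}\in\left[\frac ad,1\right],\qquad\kappa:=\frac2{1+\theta}.$$

Extrema of this kind are the standard form of Diophantine exponents; see [1, 21].

**Theorem 2.** *Let $D$ be a real $a\times d$ matrix of rank $a\ge1$, and define $Q_N$ by (5).*

(i) *$Q_N\le KN^\kappa$, with $K$ depending on $D$, and $Q_N\le KN^{2d/(d+a)}$, with $K$ depending only on $d$. Moreover, $Q_N/N\to\infty$ if and only if $\theta<1$.*

(ii) *If the entries of $D$ are algebraic, then $Q_N=N^{\kappa+o(1)}$.*

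(iii) *Let $U_0$ be a rational subspace of dimension $u\ge a$. For almost every $D$ with rows in $U_0$, we have $\theta=a/u$ and $Q_N=N^{\kappa+o(1)}$.*

For $a=1$, the smallest rational subspace containing $\mathcal D$ has dimension $\rho$, the rank over $\mathbb Q$ of the entries of $D$. This is the rank of the cost differences on $S$ if the size binds, and of the costs on $S$ otherwise. Hence

$$\kappa=\frac{2\rho}{\rho+1}\in\left\{1,\tfrac43,\tfrac32,\tfrac85,\dots\right\}.$$

For almost all costs, $\kappa=2d/(d+a)$, and in this case we can also identify the constant and the fluctuations. Let $d>a$. A *random affine lattice* in $\mathbb R^d$ is a lattice of covolume one, drawn from the $SL_d(\mathbb R)$-invariant probability measure and translated uniformly at random. Let $W_{d,a}$ be the volume of the smallest of the sets

$$P_t=\{(u,y)\in[0,\infty)^a\times\mathbb R^{d-a}:\ u_1+\dots+u_a+|y|^2\le t\},\qquad t\ge0,$$

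that meets a random affine lattice. With $H=-T^\top\nabla^2\log\phi(w)\,T$, put

$$V(C,b):=\frac{(2\pi)^{(d-a)/2}}{\Gamma\!\left(1+\frac{d+a}2\right)\prod_{j\in I}\lambda_j}\left|\det\begin{pmatrix}H&D^\top\\D&0\end{pmatrix}\right|^{-1/2},\qquad Z_N:=V\,N^d\,L_N^{(d+a)/2}.$$

**Theorem 3.** *Let $\mathcal C\times\mathcal B$ be a neighbourhood as in Proposition 1(i), with $d>a$.*

(i) *If $(C,b)$ has a density on $\mathcal C\times\mathcal B$, then $Z_N\to W_{d,a}$ in distribution. This remains true if all costs $C_{jx}$ and budgets $Nb_j$ are first rounded to multiples of a unit $\tau_N=o(N^{-d/(d+a)})$.*

(ii) *The following holds for almost every fixed $C\in\mathcal C$. Let $b$ have a density on $\mathcal B$, and draw $N$ independently from $\{1,\dots,\bar N\}$ with probability proportional to $1/N$. Then $Z_N\to W_{d,a}$ in distribution as $\bar N\to\infty$.*

(iii) *For all $t>0$, $\;1-t\le\Pr(W_{d,a}>t)\le1/(1+t)$.*

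In the basic case with $s\ge3$ support points, the loss is therefore asymptotically distributed as

$$(W_{s-1,1}/V)^{2/s}\,N^{-2+2/s}.$$

The model and the criterion enter only through $s$ and $V$, which are computed from the approximate optimum. By (iii), the median of $W_{d,a}$ lies in $[1/2,1]$.

The next theorem describes where the good exact designs are.

**Theorem 4.** *Let $C$ belong to a regular family.*

(i) *If $\theta<1$, then for all sufficiently large $N$, depending on $C$, and all $b\in\mathcal B$, every optimal exact design is aligned.*

(ii) *Let $1\le r\le N$ and $0<t\le c$. Consider the budgets for which some feasible design has loss at most $t/N$ and lies within distance $r$ of $Nw^*$, for some optimal approximate design $w^*$. Their proportion is at most $Kr^{d-a}t^a$.*

Part (i) justifies restricting the exact problem to $S$, in the spirit of the suggestion in [9]. Harman and Rosa [11] proved the corresponding statement for $D$-optimality under the size constraint alone. Section 4 shows that it can fail if $\theta=1$.

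Part (ii), with bounded $r$, shows that every apportionment-type rule loses at least order $1/N$ for most budgets. It also shows that a loss $O(N^{-2d/(d+a)})$ for a fixed positive proportion of budgets requires $r$ of order at least $N^{a/(d+a)}$, if $d>a$.

## 3. Lattice rounding algorithm for computing exact size-and-cost constrained designs

The algorithm takes $w$ as given, and we describe it in exact arithmetic. By (R2), there are vectors $p,\zeta\in\operatorname{span}\mathcal Z$ such that $p$ is supported on $S_+$ and

$$C_Ip=-\mathbf 1,\qquad C_I\zeta=0,\qquad\zeta_x=1\ \text{ for }x\in S\setminus S_+.$$

We take the solutions of least norm, which are bounded on the family. A move along $p$ creates a reserve in the budgets, and a move along $\zeta$ creates a reserve in the zero weights. If $S=S_+$, then $\zeta=0$.

For each $R\in\{1,2,4,\dots\}$ with $R\le\sqrt N$, put $\delta=R^2/N$ and perform the following steps.

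1. Compute an LLL-reduced basis [16] of $\mathbb Z^d$ for the norm
$$\|z\|_R^2=\frac{|z|^2}{R^2}+\frac{|Dz|^2}{\delta^2}.$$
Let $\nu_1,\dots,\nu_d$ be the lengths of its Gram–Schmidt vectors in this norm, and let $\mu=\frac12(\sum_i\nu_i^2)^{1/2}$.

2. Put $\eta=\mu R\|T\|+\sum_{i>d}|T_i|$, where $\|T\|$ is the operator norm. Form the target
$$y=Nw+\mu\delta\,p+\eta\,\zeta=No+\sum_i\gamma_iT_i.$$

3. Use the nearest-plane algorithm [4] to find $k\in\mathbb Z^d$ with $\|k-(\gamma_1,\dots,\gamma_d)\|_R\le\mu$. For $i>d$, let $k_i$ be an integer nearest to $\gamma_i$. Put $\xi^{(R)}=No+\sum_ik_iT_i$.

The output is the best feasible vector among the $\xi^{(R)}$.

**Theorem 5.** *In a regular family, for all $N\ge N_0$ and all $(C,b)$, the algorithm returns a feasible exact design with loss at most $K/Q_N(C)$.*

The algorithm does not need to know $Q_N$ or the arithmetic type of the costs. It performs $O(\log N)$ reductions in dimension $d$. Since $z\mapsto(M(Tz),Dz)$ is injective, $d\le m(m+1)/2+a$, whatever the size of the design space.

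## 4. Study of special cost structures

**Quadratic irrational costs.** In Example 1, $D=(1,\sqrt2)$. For a non-zero integer vector $h$ we have $|h_2^2-2h_1^2|\ge1$, so $\operatorname{dist}(h,\mathcal D)\ge c/|h|$. Hence $Q_N\ge cN^{4/3}$, and Theorem 2(i) gives the matching upper bound.

**Additive costs.** Let the design points be vectors $x\in\mathbb Z^k$ of factor levels. Let the regressors be rational and include the intercept and all linear terms. Let $C_x=\pi_0+\pi^\top x$, and consider a regular interval of budgets on which both constraints bind.

The set $S$ supports a non-singular design, so it affinely spans $\mathbb R^k$. Thus $z\mapsto\sum_xz_x\,x$ maps $\operatorname{span}\mathcal Z$ onto $\mathbb R^k$. This map vanishes on $\mathcal F$, because its components are entries of $M(z)$. Hence $D=\pi^\top X$ for an integer $k\times d$ matrix $X$ of rank $k$.

There are only finitely many possible sets $S$, so Theorem 2(iii) gives $\kappa=2k/(k+1)$ for almost every price vector $\pi$. The exponent depends only on the number of factors. For the two-factor quadratic model of [9, Section 4], generic prices give $\kappa=4/3$. The commensurable prices used there give $\kappa=1$.

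**Commensurable costs.** Let $a=1$, and let $\mathcal D$ be spanned by a primitive integer vector $h_0$. Integer vectors outside $\mathcal D$ are at distance at least $1/|h_0|$ from it. Therefore $Q_N=N|h_0|$ for $N\ge|h_0|^3$.

Here optimal exact designs can require points outside $S$ for arbitrarily large $N$. Take $m=1$, squared regressors $(2,\,4,\,2.9)$, costs $(1,3,2)$, and $1<b<3$. Then $S=\{1,2\}$, and $M(\xi)$ equals the size of $\xi$ plus its cost minus $0.1\,\xi_3$. Suppose that $N+Nb$ is an odd integer. A design supported on $S$ has even information, so its information is at most $N+Nb-1$. A suitable design with $\xi_3=1$ attains $N+Nb-0.1$.

## 5. Additional remarks

### 5.1. Costs of finite precision

The fractional rates also apply to rational costs over a range of $N$. Let $C,C'$ belong to one regular family, with $\|C-C'\|\le\tau$, and write $Q,Q'$ for their values of (5). The projections onto the two row spaces differ by at most $K\tau$, and a minimizer for $C$ has $|h|\le Q/N$. Hence $Q'\le K(Q+\tau^2Q^2)$, and the same holds with $Q$ and $Q'$ exchanged.

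It follows that $cQ\le Q'\le KQ$ whenever $\tau^2Q\le1$. Costs recorded with precision $\tau$ thus show the same order of loss as the unrounded costs until that order falls below $\tau^2$.

### 5.2. Other criteria

A linear change of the regressors turns $I$-optimality with a positive definite weight matrix into $A$-optimality. It does not change $\mathcal F$, so all results carry over. Non-smooth criteria, and criteria that allow a singular optimal information matrix, are not covered.

### 5.3. Scope of the asymptotics

The model and the design space are fixed throughout. The threshold $N_0$ depends on the smallest positive $g_x$, and it can be large for a fine grid. We make no claim for continuous design spaces, for $N$ comparable to $m$, or for families that violate (R3).

## 6. Appendix

**Proof of Proposition 1.** (i) We use Sard's theorem, as in [23]. Fix a set $S$ and a set $J$ that contains some $j_0\ge1$. Consider the tuples $(w,\lambda,C,b)$ with $w\in\mathbb R^S$, $M(w)$ positive definite, $\lambda\in\mathbb R^J$ and $\lambda_{j_0}>0$, that satisfy

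$$g_x=0\quad(x\in S),\qquad(Aw)_j=\beta_j\quad(j\in J). \tag{6}$$

These equations can be solved for one coordinate of $w$ if $0\in J$, then for the entries $C_{j_0x}$ with $x\in S$, and then for $b_I$. They therefore define a smooth manifold of dimension $qn+q$. Its projection to $(C,b)$ is critical exactly where the Jacobian of (6) with respect to $(w,\lambda)$ is singular. By Sard's theorem, the critical values form a null set.

Each further equation $g_x=0$ with $x\notin S$, or $(Aw)_j=\beta_j$ with $j\notin J$, determines one of the remaining free coordinates: $C_{j_0x}$, $b_j$, or a coordinate of $w$. It defines a hypersurface, whose projection is also null. Discard all these null sets, for all $S$ and $J$.

Take a remaining pair $(C,b)$ as in the statement, with an optimal pair $(w,\lambda)$. Let $S$ and $J$ be the supports of $w$ and $\lambda$. Then $J$ contains a cost index, since otherwise $w$ would be optimal under the size constraint alone. Hence the Jacobian is non-singular, and all inequalities not listed in (6) are strict.

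The implicit function theorem gives a smooth solution of (6) near $(C,b)$ that preserves these properties and the positivity of $w_S$ and $\lambda_J$. It satisfies (2), so it is optimal. A dependence among the binding rows, or a non-zero vector of $\mathcal F$, would give a null vector of the Jacobian. This proves (R1)–(R3), with $S=S_+$ and $\mathcal F=\{0\}$.

(ii) For $b<b_{\max}$, every optimal pair has $\lambda_1>0$. Let $b_{\min}$ be the supremum of those $b$ for which some optimal pair has $\lambda_0=0$. All sufficiently small $b$ have this property.

If $b<b_{\min}$, take such a pair at some $b'>b$. By homogeneity, multiplying its weights by $b/b'$ and its multiplier by $b'/b$ gives an optimal pair at $b$. This choice is smooth near $b$, leaves the size constraint strict, and satisfies (R1) and (R2).

On $(b_{\min},b_{\max})$ both multipliers are positive. The gradient of $\log\phi$ is a rational function, so the optimal triples $(b,w,\lambda)$ form a semialgebraic set. Such a set admits a semialgebraic selection $b\mapsto(w,\lambda)$. A semialgebraic function of one variable is continuously differentiable, with locally constant sign, outside a finite set; see [6] for both facts. This gives (R1) outside a finite set. Condition (R2) can fail only if the cost is constant on $S_+$, which forces $b\in\{C_1,\dots,C_n\}$.

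Finally, let $z\in\operatorname{span}\mathcal Z$ and $M(z)=0$. Then $\nabla\log\phi(w)^\top z=0$, so $0=g^\top z=\lambda_1Cz$. Thus $\mathcal F$ is cut out of $\operatorname{span}\mathcal Z$ by the rational equations $M(z)=0$, which proves (R3). ∎

**Proof of Lemma 1.** By compactness, the positive components of $g$, $w$ and $\lambda$ are bounded away from zero on the family. So are the non-binding slacks, the eigenvalues of $M(w)$, and the $a$ singular values of $D$.

Let $w'=\xi/N$. We may assume that $M(w')$ is non-singular: otherwise the loss is infinite, and this does not occur for aligned designs with $|z|\le cN$. Conditions (2) give

$$\ell(\xi)=g^\top w'+\lambda^\top(\beta-Aw')+E, \tag{7}$$

where $E=\log\phi(w)+\nabla\log\phi(w)^\top(w'-w)-\log\phi(w')$. All three terms are non-negative. If $\xi$ is not aligned, then it has a trial outside $S$, or $0\in J$ and it has at most $N-1$ trials. In either case $\ell(\xi)\ge c/N$.

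As a function of $M$, the negative logarithm of the criterion has a positive definite Hessian. For $D$-optimality, its second derivative in the direction $\Delta$ is $\operatorname{tr}(M^{-1}\Delta M^{-1}\Delta)/m$. For $A$-optimality, the Cauchy–Schwarz inequality bounds it below by $\operatorname{tr}(M^{-1}\Delta M^{-1}\Delta M^{-1})/\operatorname{tr}M^{-1}$.

Hence $E$ lies between $c\|M(w'-w)\|^2$ and $K\|M(w'-w)\|^2$ when $\|M(w'-w)\|\le c$. By convexity and the boundedness of the feasible set, the lower bound extends to all feasible $w'$.

For an aligned design, the first two terms of (7) sum to $-\lambda_I^\top Dz/N$. This is comparable to $|Dz|/N$, because $Dz\le0$. The upper bound now follows from (4). For the lower bound, the map $z\mapsto(M(Tz),Dz)$ is injective by the definition of $\mathcal F$, and $|Dz|\le KN$. Therefore

$$\frac{|z|^2}{N^2}\le K\,\frac{\|M(Tz)\|^2+|Dz|^2}{N^2}\le K\left(E+\frac{|Dz|}N\right).\qquad∎$$

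**Proof of Theorem 1.** We use Theorems 2(i) and 5, whose proofs below do not depend on this one. Part (i) follows from Theorem 5.

For (ii), it suffices to consider $t$ smaller than a constant. Write $Q=Q_N(C)$, and let $h$ attain the minimum in (5). Decompose $h=D^\top\alpha+e$ with $e\perp\mathcal D$. Then

$$|e|\le\sqrt Q/N,\qquad|\alpha|\le K|h|\le KQ/N.$$

By Theorem 2(i), $|e|\to0$ uniformly in $C$. Since $|h|\ge1$, we have $|\alpha|\ge c$ for $N\ge N_0$.

Suppose that a feasible design has loss at most $t/Q\le t/N$. By Lemma 1 it is aligned, with $|Dz|\le KtN/Q$ and $|z|\le K\sqrt t\,N/\sqrt Q$. Hence

$$|h^\top z|\le|\alpha||Dz|+|e||z|\le K\sqrt t.$$

Since $h^\top k$ is an integer, the number $\psi(b):=Nh^\top v(C,b)$ lies within $K\sqrt t$ of an integer. By (3),

$$\psi(b)=N\alpha^\top(b_I-C_Io)+Ne^\top v(C,b).$$

Choose $j\in I$ with $|\alpha_j|$ maximal. Since $v$ is uniformly Lipschitz and $|e|\to0$, all difference quotients of $\psi$ in the variable $b_j$ lie between $N\alpha_j/2$ and $2N\alpha_j$ for $N\ge N_0$.

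Thus $\psi$ maps each full segment of $\mathcal B$ in direction $j$ monotonically onto an interval of length at least one, and it distorts proportions by a factor of at most four. The points within $K\sqrt t$ of an integer make up a proportion at most $K\sqrt t$ of such an interval. Fubini's theorem completes the proof. ∎

**Proof of Theorem 2.** (i) Let $U$ be a rational subspace, with $u=\dim U$ and $a'=\dim(U\cap\mathcal D)$. Put $Q=N^{2u/(u+a')}\in[N,N^2]$. Consider the vectors of $U$ whose component in $U\cap\mathcal D$ has norm at most $K_1Q/N$ and whose orthogonal component has norm at most $K_1\sqrt Q/N$. They form a symmetric convex body, whose volume is a constant multiple of

$$K_1^u\,Q^{(u+a')/2}N^{-u}=K_1^u.$$

For large $K_1$, Minkowski's theorem gives a non-zero integer vector in this body, and so $Q_N\le KQ$. Taking $U$ that attains $\theta$, and then $U=\mathbb R^d$, gives the two bounds.

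We have $\theta=1$ exactly when $\mathcal D$ contains a non-zero integer vector. In that case $Q_N/N$ is bounded. Otherwise, every bounded set of non-zero integer vectors has positive distance from $\mathcal D$, so $Q_N/N\to\infty$.

(ii) The case $\theta=1$ follows from (i). Let $\theta<1$ and $\omega=\theta/(1-\theta)$. We claim that for every $\varepsilon>0$ there is $c>0$ with

$$\operatorname{dist}(h,\mathcal D)\ge c|h|^{-\omega-\varepsilon}\qquad\text{for all }h\in\mathbb Z^d\setminus\{0\}. \tag{8}$$

We use Schmidt's subspace theorem [21]. It states that, for linearly independent linear forms $l_1,\dots,l_u$ on $\mathbb R^u$ with algebraic coefficients and for $\varepsilon>0$, the non-zero integer solutions of $\prod_i|l_i(h)|<|h|^{-\varepsilon}$ lie in finitely many proper rational subspaces.

Suppose that infinitely many $h$ satisfy $\operatorname{dist}(h,\mathcal D)<|h|^{-\omega-\varepsilon}$. Let $U$ be a rational subspace of least dimension $u$ that contains infinitely many of them. Put $a'=\dim(U\cap\mathcal D)$, so that $a'<u$ and $a'\le\omega(u-a')$.

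In a basis of $U\cap\mathbb Z^d$, choose $u$ independent forms with algebraic coefficients, of which $u-a'$ vanish on $U\cap\mathcal D$. On $U$, each of these $u-a'$ forms is bounded by $K\operatorname{dist}(h,\mathcal D)$. For our vectors $h$, the product of all the forms is therefore at most

$$K|h|^{a'-(u-a')(\omega+\varepsilon)}\le K|h|^{-\varepsilon}.$$

The subspace theorem, applied with $\varepsilon/2$, puts infinitely many of them in a proper rational subspace of $U$. This contradicts the choice of $U$. The finitely many exceptional vectors do not lie in $\mathcal D$, so (8) follows.

Distinguishing whether $|h|$ exceeds $N^{1/(1+2\omega+2\varepsilon)}$, we obtain from (8) that

$$Q_N\ge cN^{1+1/(1+2\omega+2\varepsilon)}. \tag{9}$$

Since $1+1/(1+2\omega)=\kappa$, this and (i) prove (ii).

(iii) The case $u=a$ is trivial. For $u>a$, take the rows of $D$ to be independent standard Gaussian vectors in $U_0$. By rotational invariance, each non-zero $h\in U_0$ satisfies

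$$\Pr(\operatorname{dist}(h,\mathcal D)\le t)\le K(t/|h|)^{u-a}.$$

Take $\omega=a/(u-a)$ and $t=|h|^{-\omega-\varepsilon}$. The bound becomes $K|h|^{-u-\varepsilon(u-a)}$, which is summable over the non-zero vectors of $U_0\cap\mathbb Z^d$. Integer vectors outside $U_0$ are at distance at least $c$ from $U_0$.

By the Borel–Cantelli lemma, (8) and (9) hold almost surely with this $\omega$. Thus $Q_N\ge N^{2u/(u+a)-o(1)}$. Since $\theta\ge a/u$, part (i) gives both claims. ∎

**Proof of Theorem 3.** Put

$$R=N^{a/(d+a)},\qquad\delta=R^2/N=N^{-(d-a)/(d+a)}.$$

Write $D=(D_1,D_2)$, with $D_1$ of size $a\times a$. The linear map $C\mapsto D$ is onto. Hence $D_1$ is invertible for almost every $C$, and $Y=D_1^{-1}D_2$ has a density whenever $C$ has one. The matrix

$$G_N(Y)=\begin{pmatrix}\delta^{-1}\mathrm I_a&\delta^{-1}Y\\0&R^{-1}\mathrm I_{d-a}\end{pmatrix}$$

has determinant one. We use three known facts about the invariant probability measure on lattices of covolume one.

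- **(F1)** If $Y$ has a density, the law of $G_N(Y)\mathbb Z^d$ converges to this measure. This is the equidistribution of expanding horospheres [13].
- **(F2)** For almost every $Y$, the trajectory $G_N(Y)\mathbb Z^d$, parametrized by the real variable $\log N$, is equidistributed with respect to this measure [14].
- **(F3)** The expected sum of a non-negative measurable function over the non-zero lattice points equals its Lebesgue integral [22].

We prove (i) and (ii) together. In (ii), $N\to\infty$ in probability. Hats denote the rounded data and quantities computed from them; if there is no rounding, they can be ignored. With probability tending to one, the rounded data and the perturbed data used below lie in $\mathcal C\times\mathcal B$. Define the affine lattice

$$\Lambda_N=G_N(\hat Y)(\mathbb Z^d-N\hat v).$$

*Step 1: $(C,b,\Lambda_N)$ converges in distribution to $(C,b,\Lambda)$, where $\Lambda$ is a random affine lattice independent of $(C,b)$.*

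First consider the underlying lattice. We have

$$G_N(\hat Y)=\begin{pmatrix}\mathrm I_a&(R/\delta)(\hat Y-Y)\\0&\mathrm I_{d-a}\end{pmatrix}G_N(Y).$$

The first factor tends to the identity, because $\tau_N=o(\delta/R)$.

In case (i), apply (F1) conditionally on any event of positive probability determined by $(C,b)$. The conditional law of $Y$ still has a density. Hence the underlying lattice converges to the invariant law and is asymptotically independent of $(C,b)$.

In case (ii), the lattice is independent of $b$, and its convergence follows from (F2). Indeed, for compactly supported continuous test functions, averages over integers with weights $1/N$ approximate averages in $\log N$.

The translates of a lattice form a compact torus, so the laws of $(C,b,\Lambda_N)$ are tight. Let $(C,b,\Lambda)$ be a subsequential limit, and let $\Lambda^\circ$ be its underlying lattice.

Fix $\sigma\in\mathbb Q^a$ and replace $b_I$ by $b_I+\delta\sigma/N$. Translation is continuous in $L^1$, so this changes the law of the data by $o(1)$ in total variation. By (3) and the Lipschitz property, it changes $N\hat v$ by a vector $\Delta$ with

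$$\hat D\Delta=\delta\sigma+O(\tau_N),\qquad|\Delta|=O(\delta).$$

Consequently, $G_N(\hat Y)\Delta\to(D_1^{-1}\sigma,0)$ in probability. Thus $(C,b,\Lambda)$ and $(C,b,\Lambda-(D_1^{-1}\sigma,0))$ have the same law.

It follows that, almost surely, the conditional law of $\Lambda$ given $(C,b,\Lambda^\circ)$ is invariant under a dense subgroup of $\mathbb R^a\times\{0\}$. The dual of $\Lambda^\circ$ also has the invariant law. By (F3), it almost surely has no non-zero vector in the null set $\{0\}\times\mathbb R^{d-a}$. Hence $\mathbb R^a\times\{0\}$ has dense image in the torus $\mathbb R^d/\Lambda^\circ$, and the conditional law is uniform. This identifies every subsequential limit.

*Step 2: convergence of the loss.*

For an aligned design, put $(u,y)=G_N(\hat Y)z\in\Lambda_N$. Then

$$\hat Dz=\delta\hat D_1u,\qquad z/R=\big((\delta/R)u-\hat Yy,\ y\big).$$

Recall that $S=S_+$ and $\mathcal F=\{0\}$. For large $N$, every point of $\Lambda_N$ in a fixed bounded set therefore corresponds to a non-negative aligned design that satisfies the non-binding constraints. This design is feasible exactly when $\hat D_1u\le0$.

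By (7) and Taylor's formula, uniformly on bounded sets,

$$\frac{N^2}{R^2}\,\ell(\xi)=F(u,y)+o(1),\qquad F(u,y):=-\lambda_I^\top D_1u+\tfrac12y^\top\bar Hy,$$

where $\bar H=(-Y^\top,\mathrm I)\,H\,(-Y^\top,\mathrm I)^\top$. The matrix $\bar H$ is positive definite, since $M(Tz)\ne0$ for non-zero $z\in\ker D$.

Conversely, $R^2/N^2=o(1/N)$. By Lemma 1, for fixed $t$ and large $N$, every feasible design with loss at most $tR^2/N^2$ is aligned and has bounded $(u,y)$.

Let $P'_t=\{(u,y):D_1u\le0,\ F(u,y)\le t\}$. By Skorokhod's representation, we may assume that the convergence in Step 1 is almost sure. For fixed $t$, the limit $\Lambda$ almost surely has no point on the boundary of $P'_t$. Hence the indicator of $\{N^2L_N/R^2\le t\}$ converges almost surely to that of $\{\Lambda\cap P'_t\ne\emptyset\}$.

*Step 3: the scale.*

The volume of $P'_t$ is $t^{(d+a)/2}\operatorname{vol}P'_1$, and

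$$\Gamma\!\left(1+\tfrac{d+a}2\right)\operatorname{vol}P'_1=\int_{D_1u\le0}e^{-F}=\frac{(2\pi)^{(d-a)/2}}{|\det D_1|\,(\det\bar H)^{1/2}\prod_{j\in I}\lambda_j}.$$

The substitution $(z_1,z_2)\mapsto(z_1+Yz_2,z_2)$ has determinant one and turns $D$ into $(D_1,0)$. The bordered determinant in the definition of $V$ therefore has absolute value $(\det D_1)^2\det\bar H$. Thus $\operatorname{vol}P'_1=V$.

The set $P'_t$ is a linear image of $P_1$, and all sets $P_{t'}$ with $t'>0$ are linear images of one another. They are also symmetric under $y_1\mapsto-y_1$. So an element of $SL_d(\mathbb R)$ maps $P'_t$ to the set $P_{t'}$ of equal volume. By invariance,

$$\Pr(\Lambda\cap P'_t\ne\emptyset\mid C,b)=\Pr\left(W_{d,a}\le Vt^{(d+a)/2}\mid C,b\right),$$

with $W_{d,a}$ independent of $(C,b)$. Since $(N^2/R^2)^{(d+a)/2}=N^d$, and the convergence is joint with $(C,b)$, parts (i) and (ii) follow.

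*Step 4: the bounds.*

We use the second-moment argument of [3]. Let $X$ count the points of $\Lambda$ in a set $P$ of volume $t$. Averaging over the translation gives $\mathrm EX=t$. Together with (F3), it also gives

$$\mathrm E\,X(X-1)=\int\operatorname{vol}\big(P\cap(P-y)\big)\,dy=t^2.$$

The Markov and Cauchy–Schwarz inequalities yield $t/(1+t)\le\Pr(X\ge1)\le t$, which is (iii). ∎

**Proof of Theorem 4.** (i) Theorems 1(i) and 2(i) give $L_N=o(1/N)$ uniformly in $b$. The claim follows from Lemma 1.

(ii) By Lemma 1, a design as in the statement is aligned and has $|Dz|\le Kt$. Identity (7), which also holds for approximate designs, shows that every optimal $w^*$ lies in $w+\mathcal F$. Hence $|z|\le Kr$.

Partition $\mathcal B$ into congruent cubes with sides between $cr/N$ and $Kr/N$. On each cube, $Nv$ varies by at most $Kr$, so at most $Kr^d$ vectors $k$ can occur. For each $k$, equation (3) and the bound $|Dz|\le Kt$ confine $b_I$ to a ball of radius $Kt/N$. This condition holds on a proportion at most $K(t/r)^a$ of the cube. Summing over $k$ gives the claim. ∎

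**Proof of Theorem 5.** Write $Q=Q_N(C)$. Since $N\le Q\le2N^2$, one of the radii used by the algorithm satisfies

$$\frac1{4Q}\le\frac{R^2}{N^2}\le\frac2Q.$$

Fix this $R$, and note that $\delta\le1\le R$. Multiplying (5) by $R^2/N^2$ gives

$$\delta|h|+R^2\operatorname{dist}(h,\mathcal D)^2\ge\tfrac14\qquad\text{for all }h\in\mathbb Z^d\setminus\{0\}. \tag{10}$$

The norm dual to $\|\cdot\|_R$ is given by

$$\|h\|_*^2=\min\{R^2|e|^2+\delta^2|\alpha|^2:\ h=e+D^\top\alpha\}.$$

For a minimizing decomposition, the left side of (10) is at most

$$\|D\|\,\delta|\alpha|+R|e|+R^2|e|^2\le(\|D\|+1)\|h\|_*+\|h\|_*^2.$$

Hence $\|h\|_*\ge c$ for every non-zero integer vector $h$.

The last vector of the basis dual to the reduced basis is a non-zero integer vector of dual norm $1/\nu_d$. Thus $\nu_d\le K$. An LLL-reduced basis satisfies $\nu_i^2\le2\nu_{i+1}^2$, so $\mu\le K$.

Let $\xi=\xi^{(R)}$. By Step 3 of the algorithm, $|\xi-y|\le\eta$ and $|C_I(\xi-y)|\le\mu\delta$. Since $C_Iy=Nb_I-\mu\delta\mathbf 1$, we obtain

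$$0\le Nb_I-C_I\xi\le2\mu\delta\,\mathbf 1,\qquad|\xi-Nw|\le KR\le K\sqrt N.$$

For $x\in S\setminus S_+$ we have $y_x=\eta$, so $\xi_x\ge0$. For $N\ge N_0$, the second bound gives $\xi_x>0$ on $S_+$, as well as all non-binding constraints. If $0\in J$, then $\xi$ has exactly $N$ trials by construction.

Thus $\xi$ is feasible and aligned, with $|z|\le KR$ and $|Dz|\le K\delta$. Lemma 1 now gives

$$\ell(\xi)\le K\left(\frac\delta N+\frac{R^2}{N^2}\right)\le\frac KQ.\qquad∎$$
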